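# Sub-Linear Convergence of Block Coordinate Descent for Matrix Completion: A Short Proof with Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem behind the traffic prediction method of Li, Yang and Jabari. The theorem says that block coordinate descent converges to a block coordinate-wise minimizer, with an objective gap of at most $C/(B+k)$ after $k$ iterations. The established route to such results quotes the Łojasiewicz gradient inequality, whose proofs rest on semialgebraic or subanalytic geometry, or on resolution of singularities. We make three contributions. First, we replace that theory by a single penalty function whose critical points have eigenvalues of explicit matrices as their coordinates. Second, we obtain both convergence and the rate from one telescoping sum. Third, we show by example that the objective must carry the same ridge weight as the updates. The convergence proof uses only calculus, determinants and functions of one complex variable.

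**Keywords**: Matrix completion, block coordinate descent, alternating least squares, sub-linear convergence, gradient inequality, Puiseux series.

## 1. Introduction

Li, Yang and Jabari [12] predict the second-by-second states of traffic sensors by filling in the missing block of a data matrix. They write the matrix as a product of two factors, add a ridge penalty, and minimize over the factors in turn. Their main result [12, Theorem 3.1] is that the objective approaches its value at the limit of the iterates at the rate $C/(B+k)$. A companion result [12, Theorem 3.2] identifies that limit as a block coordinate-wise minimizer.

The argument in [12] has two gaps. Convergence of the iterates is inferred from summability of the *squared* step lengths, which is not enough. In addition, Lemma 3 of that paper needs the gradients to stay away from zero along the iteration, whereas they tend to zero. The recursion derived from it would drive the objective to zero, which is impossible for non-zero data.

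Earlier analyses of such algorithms fall into two groups. The first uses descent estimates alone. For a related algorithm, Hastie et al. [10] show in this way that cluster points are stationary and that the smallest of the first $k$ squared steps is $O(1/k)$. This gives neither convergence of the iterates nor a bound on the objective gap. The second group combines descent estimates with the Łojasiewicz gradient inequality [1, 2]. The closest results are those of Xu and Yin [15, Theorems 2.8 and 2.9], in the streamlined form given by Uschmajew [14, Theorem 12]. Their argument is the simplest valid route to the theorem that we know of.

That route leaves the main difficulty inside the quoted inequality. Its proofs use semianalytic and subanalytic sets [3, 13], resolution of singularities [7] or, for polynomials, semialgebraic geometry [5]. More elementary proofs cover Morse–Bott functions [7] and holomorphic functions with an isolated critical point [6]. Neither case suffices here: rotating the factors produces continuous families of critical points, and Sec. 4 exhibits a degenerate minimizer.

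This paper proves the theorem without that machinery. The key step is a penalty function in which the level of the objective and all the weights are powers of one parameter. Its critical points are then governed by a matrix depending on one variable, and the required gradient bound follows in two short lemmas. No quantifier elimination, curve selection lemma or stratification is needed. The remaining argument needs neither localization around a cluster point nor a lemma on recursive sequences.

Several ingredients are borrowed. The descent estimates and the telescoping step are standard [1, 2, 14, 15]. Following points of small gradient from level to level is the "talweg" idea used by D'Acunto and Kurdyka [5]. Comparing orders of vanishing along an arc is classical; see, e.g., [6]. Adding high pure powers to turn critical points into eigenvalues is a device from polynomial optimization, used by Hanzon and Jibetean [9] and by Jeronimo and Perrucci [11]. What we have not seen elsewhere is the one-parameter penalty (5) that joins these ideas, and the example of Sec. 4.

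Sec. 2 states the problem. Sec. 3 describes the algorithm and contains the entire convergence proof. Sec. 4 presents the example, on which the proof does not depend, and Sec. 5 concludes.

## 2. Matrix Completion: Problem Formulation

### 2.1 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The data are arbitrary real matrices: training outputs $Y_{\rm tr}\in\mathbb R^{n\times T_{\rm tr}}$, training features $\Phi_{\rm tr}\in\mathbb R^{h\times T_{\rm tr}}$, and testing features $\Phi_{\rm te}\in\mathbb R^{h\times T_{\rm te}}$. For any $r\ge1$, the unknowns are

$$
U=\begin{bmatrix}U_{\rm tr}\\ U_{\rm te}\end{bmatrix}\in\mathbb R^{(n+h)\times r},\qquad
V=\begin{bmatrix}V_{\rm tr}\\ V_{\rm te}\end{bmatrix}\in\mathbb R^{(T_{\rm tr}+T_{\rm te})\times r}.
$$

We regard $x=(U,V)$ as a point of $\mathbb R^N$.

We use one classical fact about roots of polynomials, Puiseux's theorem (see [8, §8]), and recall its proof.

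*Puiseux's Theorem*: Let $\chi(z,s)$ be a complex polynomial that is monic in $z$. Then there are an integer $q\ge2$ and finitely many functions, meromorphic near $\tau=0$, whose values are the roots of $\chi(\cdot,\tau^{-q})$ for every small $\tau\neq0$.

Indeed, after repeated factors are deleted, the discriminant of $\chi$ is a non-zero polynomial in $s$. For large $|s|$, the roots, say $\ell$ of them, are therefore distinct and locally holomorphic in $s$. A turn around a large circle permutes them, so the substitution $s=\tau^{-q}$ with $q=2\cdot\ell!$ makes each one single-valued. Since $\chi$ is monic, they grow at most like a power of $|s|$, so $\tau=0$ is at worst a pole.

### 2.2 The Matrix Completion Problem

For a ridge weight $\lambda>0$, the objective $F=F_\lambda$ is the quartic polynomial

$$
F(x)=\|U_{\rm tr}V_{\rm tr}^\top-Y_{\rm tr}\|^2+\|U_{\rm te}V_{\rm tr}^\top-\Phi_{\rm tr}\|^2+\|U_{\rm te}V_{\rm te}^\top-\Phi_{\rm te}\|^2+\lambda\|x\|^2. \tag{1}
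$$

Its sublevel sets are bounded, since $F(x)\ge\lambda\|x\|^2$. A point is a *block coordinate-wise minimizer* if it minimizes $F$ in each of the blocks $U_{\rm tr},U_{\rm te},V_{\rm tr},V_{\rm te}$ when the other three are fixed.

## 3. Block Coordinate Descent Algorithm

### 3.1 Block Updates and the Ridge Weight

Starting from any $x_0$, the algorithm generates $x_k=(U_k,V_k)$ by

$$
U_{k+1}=\arg\min_U F(U,V_k),\qquad V_{k+1}=\arg\min_V F(U_{k+1},V). \tag{2}
$$

The objective does not couple $U_{\rm tr}$ with $U_{\rm te}$, or $V_{\rm tr}$ with $V_{\rm te}$. Hence (2), with $\lambda=2\mu$, consists exactly of the four closed-form updates of [12].

In [12], the objective is printed with weight $\mu$ and the updates with weight $2\mu$, and the factor of two is described as a notational convenience. We use the same weight in both places, and allow it to be any $\lambda>0$. This reading is forced. The only possible common critical point of $F_\mu$ and $F_{2\mu}$ is zero, so unequal weights would make [12, Theorem 3.2] false at every non-zero limit. Sec. 4 shows that, for general data, they would make the rate false as well.

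### 3.2 Sub-Linear Convergence to a Block Coordinate-Wise Minimizer

Let $\delta_k=\|x_{k+1}-x_k\|$. We record two standard estimates, prove two lemmas, and then deduce the theorems.

*Strong Convexity*: Each function minimized in (2) is a quadratic with Hessian at least $2\lambda I$. Moving to its minimizer lowers it by at least $\lambda$ times the squared distance moved. Adding the two decreases gives

$$
F(x_k)-F(x_{k+1})\ge\lambda\delta_k^2. \tag{3}
$$

*Lipschitz Bound*: Since no update increases $F$, all the points $x_k$ and $(U_{k+1},V_k)$ lie in the ball $\lambda\|x\|^2\le F(x_0)$. Let $L$ be a Lipschitz constant for $\nabla F$ on this ball. For $k\ge1$ we have $\nabla_VF(x_k)=0$ and $\nabla_UF(U_{k+1},V_k)=0$, so

$$
\|\nabla F(x_k)\|=\|\nabla_UF(U_k,V_k)-\nabla_UF(U_{k+1},V_k)\|\le L\delta_k. \tag{4}
$$

*The Penalty Function*: Fix a real number $a$ and put $f=F-a$. For $t>0$ and $y\in\mathbb R^N$, define

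$$
H_t(y)=\big(f(y)-t\big)^2+t^2\|\nabla f(y)\|^2+t^4\sum_{i=1}^N y_i^{10}. \tag{5}
$$

The first two terms favor points near the level $f=t$ at which the gradient is small. They have degree at most 8 in $y$. The last term is small on bounded sets, but has higher degree.

**Lemma 1 (Critical Points Lie on Finitely Many Arcs).** *There are an integer $q\ge2$ and finitely many $\mathbb C^N$-valued maps $\gamma$, meromorphic near $0$, with the following property. For all small $\tau>0$, every critical point of $H_{\tau^q}$ equals $\gamma(\tau)$ for one of these maps.*

*Proof.* After division by $10t^4$, the equations $\nabla H_t(y)=0$ take the form

$$
y_i^9=p_i(y,1/t),\qquad i=1,\dots,N, \tag{6}
$$

where each $p_i$ is a polynomial of degree at most 7 in $y$. Replacing a factor $y_i^9$ of a monomial by $p_i$ lowers its degree in $y$. Repeating this turns any monomial into a combination of monomials with all exponents at most 8, whose coefficients are polynomials in $1/t$.

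Let $m(y)$ be the vector of these $9^N$ monomials. It is non-zero because one of its entries is 1. Reducing the entries of $y_i\,m(y)$ gives a fixed polynomial matrix $M_i$ such that every solution of (6) satisfies

$$
M_i(1/t)\,m(y)=y_i\,m(y).
$$

Thus $y_i$ is an eigenvalue of $M_i(1/t)$. Apply Puiseux's theorem to $\chi(z,s)=\prod_i\det\big(zI-M_i(s)\big)$, and let $\gamma$ range over all $N$-tuples of the resulting functions. ∎

The next lemma is the form of the Łojasiewicz inequality that we need.

**Lemma 2 (Gradient Bound).** *With $q$ as in Lemma 1, there is a constant $\kappa>0$ such that*

$$
\|\nabla f(x)\|\ge\kappa f(x)^{1-1/q}\qquad\text{whenever }0\le f(x)\le\kappa .
$$

*Proof.* Suppose not. Then there is a sequence of points $x$, whose index we suppress, along which

$$
t:=f(x)=\tau^q,\qquad \tau\to0^+,\qquad \|\nabla f(x)\|=o(\tau^{q-1}).
$$

These points are bounded because $f$ has bounded sublevel sets. Let $y$ be a global minimizer of $H_t$, which exists because of the last term in (5). Then

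$$
H_t(y)\le H_t(x)=t^2\|\nabla f(x)\|^2+O(t^4)=o(\tau^{4q-2}).
$$

Each term of (5) is non-negative, so

$$
f(y)=\tau^q+o(\tau^{q}),\qquad \|\nabla f(y)\|=o(\tau^{q-1}). \tag{7}
$$

In particular, the points $y$ are bounded too.

By Lemma 1, we may pass to a subsequence on which $y=\gamma(\tau)$ for a single map $\gamma$. Boundedness rules out a pole, so $\gamma$ is holomorphic at $0$. By the first part of (7), the Taylor series of $f\circ\gamma$ begins with $\tau^q$. Along the subsequence, the chain rule and the second part of (7) now give

$$
\big(q+o(1)\big)\tau^{q-1}=(f\circ\gamma)'(\tau)=\sum_{i=1}^N\partial_if(y)\,\gamma_i'(\tau)=o(\tau^{q-1}),
$$

which is a contradiction. ∎

**Theorem 3.1 (Sub-Linear Convergence Rate).** *For any data, any $r\ge1$, any $\lambda>0$ and any initial point, the iterates (2) converge to a point $\bar x$. Moreover, there are finite constants $B,C>0$ such that*

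$$
|F(x_k)-F(\bar x)|\le\frac{C}{B+k}\qquad\text{for all }k\ge0 .
$$

*Proof.* By (3), the values $F(x_k)$ decrease to a limit $a\ge0$. Apply Lemma 2 to $f=F-a$, and write $f(x_k)=\tau_k^q$, so that $\tau_k$ decreases to $0$. With $K=L/\kappa$, Lemma 2 and (4) give, for all large $k$,

$$
f(x_k)\le\tau_k^{q-1}\le K\delta_k. \tag{8}
$$

For these $k$, (3), the mean value theorem and (8) yield

$$
\lambda\delta_k^2\le\tau_k^q-\tau_{k+1}^q\le q\tau_k^{q-1}(\tau_k-\tau_{k+1})\le qK\delta_k(\tau_k-\tau_{k+1}).
$$

Hence $\delta_k\le(qK/\lambda)(\tau_k-\tau_{k+1})$, an inequality that also holds when $\delta_k=0$. The right-hand side telescopes, so $\sum_k\delta_k<\infty$. Therefore $x_k$ converges to some $\bar x$, and $F(\bar x)=a$.

By (8), the series $\sum_k f(x_k)$ converges as well. Its terms are non-negative and non-increasing, so

$$
0\le(k+1)f(x_k)\le\sum_{j=0}^\infty f(x_j)<\infty\qquad\text{for all }k\ge0 .
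$$

Take $B=1$ and $C=1+\sum_j f(x_j)$. ∎

**Theorem 3.2 (Block Coordinate-Wise Minimizer).** *The limit $\bar x$ satisfies $\nabla F(\bar x)=0$ and is a block coordinate-wise minimizer of $F$.*

*Proof.* Letting $k\to\infty$ in (4) gives $\nabla F(\bar x)=0$. Since $F$ is convex in each block, $\bar x$ minimizes it in each block. ∎

In particular, the four variational inequalities of [12, Theorem 3.2] hold with equality.

## 4. Small Illustrative Example: Unequal Ridge Weights

This section justifies the convention of Sec. 3.1. With $\mu=1/2$, we construct a run of the updates with weight $\lambda=2\mu=1$ for which

$$
k\,|F_\mu(x_k)-F_\mu(\bar x)|\to\infty. \tag{9}
$$

The data are general matrices. They do not come from the particular kernel of [12], which plays no role in that paper's convergence analysis.

*Data*: Let $r=1$, $T_{\rm tr}=2$ and $T_{\rm te}=1$. (For larger $r$, append zero columns, which the updates preserve.) Let $J=\begin{bmatrix}4&1\\0&4\end{bmatrix}$, and choose $Y_{\rm tr}$ and $\Phi=[\Phi_{\rm tr}\ \Phi_{\rm te}]$ with the positive definite Gram matrices

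$$
Y_{\rm tr}^\top Y_{\rm tr}=24I+2(J+J^\top),\qquad
\Phi^\top\Phi=\begin{bmatrix}36I-J^\top J&0\\0&36\end{bmatrix}.
$$

*A Degenerate Minimizer*: Let $U(V)$ minimize $F_1(\cdot,V)$, and put $g(V)=F_1(U(V),V)$. Write

$$
c=V_{\rm tr}\in\mathbb R^2,\qquad S=1+\|V\|^2,\qquad \rho=\frac{2c^\top Jc-12}{1+\|c\|^2}.
$$

Then $\|Y_{\rm tr}c\|^2=(24+2\rho)(1+\|c\|^2)$ and $\|Jc-\rho c\|^2=\|Jc\|^2+36-(\rho+6)^2$. Consequently,

$$
g(V)=\text{const}-\frac{\|Y_{\rm tr}c\|^2}{1+\|c\|^2}-\frac{\|\Phi V\|^2}{S}+S
=\text{const}'+\frac{(S-\rho-6)^2+\|Jc-\rho c\|^2}{S}.
$$

The last numerator vanishes exactly at the four points $(\pm2,0,\pm\sqrt5)$. Let $\bar V=(2,0,\sqrt5)$ and $\bar x=(U(\bar V),\bar V)$. The kernel of $\nabla^2g(\bar V)$ consists of the directions $w$ along which $S-\rho-6$ and $Jc-\rho c$ have zero derivative, that is,

$$
4w_1+2\sqrt5\,w_3=\frac{16w_1+4w_2}{5}=\frac{w_2}{2}.
$$

It is spanned by $w=(-3,32,14/\sqrt5)$, for which $\langle\bar V,w\rangle=8$.

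*The Iteration Near $\bar V$*: One iteration sends $V$ to $\Psi(V)=V-A(V)^{-1}\nabla g(V)$, where $A(V)$ is the Hessian of the quadratic $F_1(U(V),\cdot)$. Since $g\le F_1(U(\bar V),\cdot)$ with equality at $\bar V$, we have $0\preceq\nabla^2g(\bar V)\preceq A(\bar V)$. So $D\Psi(\bar V)$ has the simple eigenvalue 1, with eigenvector $w$, and its other eigenvalues lie in $[0,1)$.

The map $\Psi$ is continuous, fixes the strict local minimizer $\bar V$, and does not increase $g$. Orbits that start close enough to $\bar V$ therefore stay close to it. By Theorems 3.1 and 3.2, the corresponding runs converge to critical points of $F_1$. By Lemma 2 with $a=\min F_1$, these limits are global minimizers, so they equal $\bar x$.

*A Slow Orbit*: We use the center manifold theorem [4, §2.8] in the following form. Suppose that the derivative of a smooth map at a fixed point has the simple eigenvalue 1, and that its other eigenvalues have modulus less than 1. Then a locally invariant $C^2$ curve passes through that point, tangent to the eigenvector. Let $\Gamma$ be such a curve for $\Psi$ at $\bar V$, and put

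$$
u(V)=\|U(V)\|^2+\|\Psi(V)\|^2-\|\bar x\|^2,\qquad u_k=u(V_k)=\|x_{k+1}\|^2-\|\bar x\|^2 .
$$

The data terms in (1) are unchanged by $(U,V)\mapsto(U/\alpha,\alpha V)$, which gives

$$
\langle\nabla g(V),V\rangle=2\big(\|V\|^2-\|U(V)\|^2\big).
$$

At $\bar V$, the left-hand side has zero derivative along $w$. Hence the derivative of $u$ along $w$ is $4\langle\bar V,w\rangle=32$, and $u$ is a local coordinate on $\Gamma$.

In this coordinate, $\Psi$ has the form $u\mapsto u+\beta u^2+o(u^2)$. Orbits on both sides of $0$ converge to $0$, so $\beta=0$. For an orbit on $\Gamma$ with small $u_0\ne0$, it follows that $1/u_{k+1}-1/u_k\to0$, and thus $k|u_k|\to\infty$. Finally,

$$
F_{1/2}(x_k)-F_{1/2}(\bar x)=\big(F_1(x_k)-F_1(\bar x)\big)-\tfrac12u_{k-1}.
$$

The first term on the right is $O(1/k)$ by Theorem 3.1, which proves (9).

## 5. Conclusions

We proved that block coordinate descent for the matrix completion problem of [12] converges from every initial point to a block coordinate-wise minimizer, with an objective gap of at most $C/(1+k)$. No rank, incoherence or non-degeneracy assumption is needed. The geometric theory behind earlier proofs is replaced by the penalty (5) and an eigenvalue computation. Since the shape of the missing block was never used, the proof applies to any pattern of observed entries.

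As in [12], the constant $C$ depends on the data and on the initial point. Our proof does not compute it, so the theorem does not by itself prescribe a number of iterations in advance. Finding conditions on traffic data under which $C$ can be estimated is a natural next step.
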